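\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{popy}{Property}
\newtheorem{rem}{Remark}
\newtheorem{lemma}{Lemma}[section]
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\1{{\bf 1}}
\def\Var{\mathrm{Var}}
\def\sgn{\mathrm{sgn}}

\begin{document}

\title{\bf Recovering a fractionally integrated Gaussian process from its ranks, with applications to stationarity and fractional unit roots tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y_t=G(X_t)$, where $G$ is an unknown increasing function and $X$ is a Gaussian fractionally integrated process with memory parameter $d\in(-0.5,1.5)$ and unknown short-run spectrum. We introduce a convex program which uses only the ranks of $Y_0,\ldots,Y_N$ and has no tuning parameter. It recovers the $N$ increments of $X$ with total squared error $N^{\max(d-0.5,0)}$, which is optimal up to logarithms. For $d<1$, ratios of quadratic variations of the recovered series match those of $X$ to within a negligible fraction of their standard error. For $d=1$ this remains true at large scales. We deduce, for all $d\in(-0.5,1.25)$, a rank estimator of $d$ which is asymptotically equivalent to its counterpart computed from $X$. It converges at the semiparametric minimax rate and satisfies a data-driven central limit theorem. The resulting stationarity and fractional unit roots tests are exactly invariant under increasing transformations, need no moment of $Y$, and lose no local power because $G$ is unknown.
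\end{abstract}

\section{Introduction}
Prices, volumes and river flows are usually modelled as Gaussian only after a change of scale, and the right scale is rarely known. For $-0.5<d<1.5$ we therefore consider the following processes.

\medskip\noindent
{\bf Set $TI(d)$:} {\em $Y_t=G(X_t)$ for $t\in\Z$, where $G:\R\to\R$ is strictly increasing and $U_t=X_t-X_{t-1}$ is a centered stationary Gaussian process whose spectral density is of order $|\lambda|^{2-2d}$ at zero. When $d<0.5$, $X$ is itself stationary and Gaussian.}

\medskip\noindent
Whatever $G$ is, $Y$ is strictly stationary if and only if $d<0.5$. The value $d=1$ corresponds to a unit root on some scale. Our purpose is to show that $X$ can be recovered from the ranks of $Y$, accurately enough for inference on $d$ to proceed as if $G$ were known.

When $G$ is affine, Bardet and Dola (2012, 2016) built a data-driven estimator of $d$ from the Increment Ratio statistic of Surgailis {\it et al.} (2008). They gave a central limit theorem (CLT) for $d\in(-0.5,1.25)$, including the border $d=0.5$, and derived tests of stationarity and of $d=1$. Another test at this border was recently proposed by Ould Haye and Philippe (2026). The Increment Ratio is invariant under affine maps, whereas stationarity is invariant under all increasing maps. The difference matters, because a nonlinear $G$ can change the apparent memory (Dittmann and Granger, 2002; see also Bai and Taqqu, 2018) and can destroy all moments. A procedure with the full invariance must be a function of the ranks.

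Such procedures for unit roots go back to Granger and Hallman (1991); see also Breitung and Gouri\'eroux (1997) and Aparicio {\it et al.} (2006). The optimal rank tests of Zhou {\it et al.} (2019) rank the increments, and so require the scale to be known. Ordinal patterns provide estimators of a Hurst parameter (Sinn and Keller, 2011; Betken {\it et al.}, 2021), and Chan and Wood (2004) studied smooth transformations under infill asymptotics. For independent samples from a Gaussian copula, the information carried by ranks is well understood (Klaassen and Wellner, 1997; Hoff {\it et al.}, 2014), and Chen and Fan (2006) treated stationary Markov copulas. In these copula models $G^{-1}$ is estimated through the marginal distribution, by normal scores. That method has no basis when $d\geq0.5$, since there is then no stationary marginal distribution. We know of no earlier method which recovers $X$ on both sides of the border.

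We replace normal scores by {\em spacing scores}. They form the series $(x_t)$, ordered like the data, which minimizes
$$\frac12\sum_{t=1}^N(x_t-x_{t-1})^2-\sum_{k=1}^N\log\big(x_{(k)}-x_{(k-1)}\big).$$
The second term is borrowed from the maximum spacing method of Cheng and Amin (1983) and Ranneby (1984). The first term is the energy of a random walk, yet the minimizer recovers $X$ at the optimal rate for every $d$ and every short-run spectrum in our class (Theorem \ref{rec}). Its error then nearly cancels in ratios of quadratic variations (Theorem \ref{transfer}). Both facts rest on a decomposition into a forward and a backward martingale. This is a non-Markovian analogue of the decomposition of Lyons and Zheng (1988).

Section \ref{scores} defines the spacing scores and states these two theorems. Section \ref{estim} deals with the estimator of $d$ and its adaptive version, and Section \ref{tests} with the tests. Section \ref{conclu} concludes, and all the proofs are in Section \ref{proofs}.

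\section{The spacing scores}\label{scores}
We write $z=e^{-i\lambda}$. An integral with no displayed variable is over $[-\pi,\pi]$ with respect to $d\lambda/2\pi$, and spectral densities refer to this measure. Let $-0.5<d<1.5$, $0<\beta\leq2$ and $H:=\max(d-0.5,0)$.

\medskip\noindent
{\bf Assumption $TG(d,\beta)$:} {\em $Y$ belongs to $TI(d)$, $\Var\,U_t=1$, and $U$ has spectral density $f(\lambda)=|\lambda|^{2-2d}f^*(\lambda)$, where $f^*$ is ${\cal C}^1$ on $(0,\pi]$ and, for some $K\geq1$,}
$$K^{-1}\leq f^*(\lambda)\leq K,\qquad |\lambda\,(f^*)'(\lambda)|\leq K,\qquad |f^*(\lambda)-f^*(0)|\leq K|\lambda|^\beta .$$

\begin{rem}
The unit variance is no restriction, since a scale factor can be absorbed in $G$. The function $G$ may be discontinuous and may depend on $N$. The conditions on $f$ are essentially those of Bardet and Dola (2016), except that we need $f^*$ bounded below at all frequencies.
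\end{rem}

Throughout, $C$ and $c$ are positive constants and $\ell$ is a quantity of the form $C(\log N)^C$. They may change from line to line and never depend on $G$, $N$ or the scale $m$ used below. We write $Z\prec a$ if $\P(|Z|>\ell a)=O(\log^{-2}N)$.

Let $R_t\in\{0,\ldots,N\}$ be the rank of $Y_t$ among $Y_0,\ldots,Y_N$. For $1\leq k\leq N$, {\em gap} $k$ separates the ranks $k-1$ and $k$. For $1\leq t\leq N$, set $D_{tk}=1$ if step $t$ covers gap $k$, that is if $R_{t-1}\wedge R_t<k\leq R_{t-1}\vee R_t$, and $D_{tk}=0$ otherwise. Define
\begin{equation}\label{prog}
\widehat s:=\mathop{\rm Argmin}_{s\in(0,\infty)^N}\Big\{\frac12|Ds|^2-\sum_{k=1}^N\log s_k\Big\},\qquad
\widehat X_t:=\sum_{k\leq R_t}\widehat s_k-\sum_{k\leq R_0}\widehat s_k,\qquad \widehat U_t:=\widehat X_t-\widehat X_{t-1}.
\end{equation}
The criterion is strictly convex, and it is coercive because every gap is covered. Its unique minimizer is characterized by
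\begin{equation}\label{kkt}
\widehat s_k\sum_tD_{tk}|\widehat U_t|=1\qquad(1\leq k\leq N).
\end{equation}
In words, the density of points at each level equals the total length of the steps crossing that level. Summing \eqref{kkt} gives $\sum_t\widehat U_t^2=N$.

\begin{thm}\label{rec}
Under Assumption $TG(d,\beta)$ with $-0.5<d<1.5$,
$$\frac{N^H}{\ell}\leq\inf_{\widetilde U}\ \E\sum_{t=1}^N(\widetilde U_t-U_t)^2\leq\E\sum_{t=1}^N(\widehat U_t-U_t)^2\leq\ell\,N^H,$$
where the infimum is over all functions of the ranks, including those which depend on $f$.
\end{thm}

For inference we need more than this bound. Fix an integer $p$. A real filter $b=(b_0,\ldots,b_{pm})$, with $b(z)=\sum b_kz^k$, is {\em admissible at scale $m$} if
\begin{equation}\label{adm}
|b(z)|+|\lambda\,\partial_\lambda b(z)|\leq C\min\big\{(m\lambda)^2,(m\lambda)^{-2}\big\}\qquad\mbox{and}\qquad\int|b(z)|^2\geq\frac cm .
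\end{equation}
For a series $x$, let $V_b(x)$ be the average of $(b*x)_t^2$ over $pm\leq t\leq N$. A ratio of two such quadratic variations of $X$ has fluctuations $O((N/m)^{-1/2})$.

\begin{thm}\label{transfer}
Assume $TG(d,\beta)$ with $-0.5<d<1.5$. Let $\epsilon>0$, $1\leq m\leq N^{1-\epsilon}$, and let $b,b'$ be admissible at scale $m$. Then
\begin{equation}\label{tr}
\frac{V_b(\widehat X)}{V_{b'}(\widehat X)}-\frac{V_b(X)}{V_{b'}(X)}\prec\Big(\frac Nm\Big)^{H-1}.
\end{equation}
If $d=1$ and $m\geq N^\epsilon$, the right-hand side can be replaced by $N^{-c}(N/m)^{-1/2}$. For $d\in\{0.5,1\}$, these bounds remain true under $TG(d_N,\beta)$ with fixed $K$, if $d_N-d$ is bounded by a negative power of $N$.
\end{thm}

\begin{rem}
Take $m=1$ and the filters $(1-z)^2(1\pm z^k)$. For $d<1$, each sample autocorrelation of the second differences of $\widehat X$ then equals that of $X$ up to $o_P(N^{-1/2})$. Smooth estimators based on finitely many of them, in an ARFIMA model for instance, keep their asymptotic variance.
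\end{rem}

\section{The rank estimator and its adaptive data-driven version}\label{estim}
In the manner of Istas and Lang (1997), we compare quadratic variations at two scales. Let
$$b_m(z):=\frac{(1-z^m)^5}{m^3(1-z)^3},\qquad d_N(m;x):=\frac12+\frac12\log_2\frac{V_{b_{2m}}(x)}{V_{b_m}(x)}.$$
Both $b_m$ and $b_{2m}$ are admissible at scale $m$, with $p=10$. The statistic $d_N(m;X)$ is unobservable. Theorem \ref{transfer} shows that $d_N(m;\widehat X)$ can replace it when $d\leq1$.

When $d>1$ the increments have long memory, and their signs suffice. With $q(z)=b(z)/(1-z)$, the arcsine correction of Van Vleck and Middleton (1966) gives
$$\check V_b:=\sum_{j,k}q_jq_k\sin\widehat\tau_{jk},\qquad\widehat\tau_{jk}:=\frac{\pi}{2(N-pm+1)}\sum_{t=pm}^N\sgn(\widehat U_{t-j}\widehat U_{t-k}).$$
Set $\widetilde d_N(m):=d_N(m;\widehat X)$ if this number is at most $1+1/\log N$. Otherwise set $\widetilde d_N(m):=\frac12+\frac12\log_2(\check V_{b_{2m}}/\check V_{b_m})$, or $1$ if this is undefined. Finally, let $w_d$ be the probability density on $\R$ proportional to $\sin^{10}(u/2)\,|u|^{-6-2d}$, and
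$$\sigma^2(d):=\frac{\pi}{\log^22}\int_\R\big(2w_d(2u)-w_d(u)\big)^2du>0 .$$

\begin{thm}\label{clt}
Assume $TG(d,\beta)$ with $-0.5<d<1.25$, and let $N^\epsilon\leq m\leq N^{1-\epsilon}$. Then
\begin{equation}\label{oracle}
\sqrt{N/m}\,\big(\widetilde d_N(m)-d_N(m;X)\big)\prec N^{-c}.
\end{equation}
If $m\asymp N^{1/(1+2\beta)}$, then $\widetilde d_N(m)-d=O_P(N^{-\beta/(1+2\beta)})$. If $mN^{-1/(1+2\beta)}\to\infty$, then
\begin{equation}\label{CLT}
\sqrt{N/m}\,\big(\widetilde d_N(m)-d\big)\stackrel{\cal L}{\longrightarrow}{\cal N}\big(0,\sigma^2(d)\big).
\end{equation}
\end{thm}

The rate $N^{-\beta/(1+2\beta)}$ is the minimax rate found by Giraitis {\it et al.} (1997) when $X$ itself is observed.

Since $\beta$ is unknown, we select $m$ by the rule of Lepski (1990). Let ${\cal M}$ be the set of powers of $2$ in $[N^\epsilon,N^{1-\epsilon}]$, and let $\widehat m$ be the smallest $m\in{\cal M}$ such that
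$$|\widetilde d_N(m)-\widetilde d_N(m')|\leq\sqrt{m'/N}\,\log N\qquad\mbox{for all $m'\in{\cal M}$ with $m'\geq m$.}$$
A centered CLT needs a slightly larger scale. Let $\Delta=\lceil(\log\log N)^2\rceil$ and draw $\upsilon$ uniformly in $\{1,\ldots,\Delta\}$, independently of the data. Let $\widetilde m=2^j$, where $j$ is the smallest integer with $j\geq\log_2\widehat m+\Delta$ and $j\equiv\upsilon$ modulo $\Delta$.

\begin{thm}\label{adapt}
Assume $TG(d,\beta)$ with $-0.5<d<1.25$ and $\epsilon<1/(1+2\beta)<1-\epsilon$. Then
$$\P\big(|\widetilde d_N(\widehat m)-d|\leq3N^{-\beta/(1+2\beta)}\log N\big)\longrightarrow1 .$$
Suppose also that $f^*(\lambda)=c_0+c_1|\lambda|^\beta+o(|\lambda|^\beta)$ with $c_1+\frac13c_0\1_{\beta=2}\neq0$. Then $\log\widetilde m/\log N\to1/(1+2\beta)$ in probability, and \eqref{CLT} holds with $m=\widetilde m$.
\end{thm}

\section{Stationarity, non-stationarity and fractional unit roots tests}\label{tests}
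\subsection{Tests on the memory parameter}
Take a deterministic $m$ as in \eqref{CLT}, let $Z_N(d_0):=\sqrt{N/m}\,(\widetilde d_N(m)-d_0)/\sigma(d_0)$, and let $q_{1-\alpha}$ be the standard Gaussian quantile.
\begin{itemize}
\item Stationarity ($d<0.5$) is rejected when $Z_N(0.5)>q_{1-\alpha}$.
\item Non-stationarity ($d\geq0.5$) is rejected when $Z_N(0.5)<-q_{1-\alpha}$.
\item The unit root ($d=1$) is rejected in favor of $d<1$ when $Z_N(1)<-q_{1-\alpha}$.
\end{itemize}

\begin{popy}\label{P1}
Let $d_0\in\{0.5,1\}$ and $\delta\in\R$. Under $TG(d_0+\delta\sqrt{m/N},\beta)$ with fixed $K$, $Z_N(d_0)$ converges in law to ${\cal N}(\delta/\sigma(d_0),1)$, and so does the same statistic built from $d_N(m;X)$. For fixed $d\neq d_0$ in $(-0.5,1.25)$, $Z_N(d_0)$ tends in probability to infinity, with the sign of $d-d_0$.
\end{popy}

The three tests thus have asymptotic level $\alpha$ and the local power of their versions with known $G$. By Theorem \ref{adapt}, under its second-order condition, level and consistency are kept with $m=\widetilde m$.

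\subsection{The classical unit roots problem}
\begin{popy}\label{P2}
Under $TG(1,\beta)$, $\max_{0\leq t\leq N}|\widehat X_t-(X_t-X_0)|\prec N^{1/2-c}$. In particular, let $X_0=0$ and $X_t=(1-\vartheta/N)X_{t-1}+\varepsilon_t$ with independent standard Gaussian $\varepsilon_t$. The most powerful test of $\vartheta=0$ against a given $\vartheta>0$ keeps its asymptotic level and power when $X$ is replaced by $\widehat X$.
\end{popy}

Hence rank tests have the same asymptotic power envelope as the Gaussian tests of Elliott {\it et al.} (1996).

\section{Conclusion}\label{conclu}
One convex program recovers a Gaussian fractionally integrated process from its ranks, whether or not the process is stationary. On the whole range $d\in(-0.5,1.25)$ studied by Bardet and Dola (2016), it is enough for the series to be Gaussian on some unknown scale, and this costs nothing to first order. We have not proved a CLT for $d\in[1.25,1.5)$, although $d_N(m;\widehat X)$ is still consistent there. Trends in $X$ are not covered, and the finite-sample behavior remains to be studied by simulation.

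\section{Proofs}\label{proofs}
Adding a constant to $X$ does not change the ranks, so we take $X$ centered if $d<0.5$ and $X_0=0$ otherwise. We have $c\leq\Var(X_k-X_0)\leq Ck^{2H}\log(k+1)$ for $k\geq1$. Hence, with probability $1-O(N^{-10})$,
\begin{equation}\label{good}
|U_t|\leq\log N,\qquad N^{-12}\leq|X_t-X_s|\leq\ell\,|t-s|^H\qquad(0\leq s<t\leq N).
\end{equation}
We work on this event without further mention. A probability is {\em overwhelming} if it is $1-O(N^{-A})$ for every $A$.

Let $\phi$ be a sequence whose increments $v_t=\phi_t-\phi_{t-1}$ have finite support, and let $1<\theta<2$. Since $\sum_{k\geq1}k^{-1-\theta}\sin^2(k\lambda/2)\geq c|\lambda|^\theta$, Parseval's identity gives
\begin{equation}\label{osc}
\int|\lambda|^{\theta-2}|v(z)|^2\leq C\sum_{k\geq1}k^{-1-\theta}\sum_t(\phi_{t+k}-\phi_t)^2\leq C(\max\phi-\min\phi)\sum_t|v_t| .
\end{equation}

We begin with five lemmas. The first is a self-normalized bound of a standard kind (see de la Pe\~na {\it et al.}, 2004).

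\begin{lemma}\label{mart}
Let $(\varepsilon_t)$ be independent standard Gaussian variables with their natural filtration, and fix $A>0$. The following bounds hold with overwhelming probability.
\begin{enumerate}
\item If $(y_t)_{t\geq0}$ is predictable and $\sum y_t^2\leq N^A$, then $|\sum y_t\varepsilon_t|\leq\ell\big((\sum y_t^2)^{1/2}+N^{-A}\big)$.
\item If $(\xi_t)_{1\leq t\leq N}$ are martingale differences with $|\xi_t|\leq\ell(1+|\varepsilon_t|)$, then $|\sum\xi_t|\leq\ell(1+\sum\xi_t^2)^{1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case, $\E\exp(x\sum y_t\varepsilon_t-x^2\sum y_t^2/2)\leq1$ for all $x$. In the second, put $\xi'_t=\xi_t\1_{|\varepsilon_t|\leq\log N}$. Then $\xi'=\xi$ with overwhelming probability, and the absolute conditional means of the $\xi'_t$ sum to at most $1$. Since $e^{y-y^2}\leq1+y$ for $|y|\leq1/2$, we get $\E\exp(x\sum\xi'_t-x^2\sum\xi_t'^2)\leq e$ for $|x|\leq1/\ell$. In both cases, apply Markov's inequality at level $\exp(\log^2N)$ to the $O(\log N)$ relevant values $x=\pm2^j$, and choose the best one.
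\end{proof}

Write $f=|\psi(z)|^2$ with $\psi$ outer and $\sigma_0=\psi(0)>0$. The forward and backward Wold decompositions are
$$U_t=\sum_{k\geq0}\psi_k\varepsilon_{t-k}=\sum_{k\geq0}\psi_k\varepsilon'_{t+k},$$
where $\varepsilon$ and $\varepsilon'$ are each a standard Gaussian white noise.

\begin{lemma}\label{fb}
Let $\omega$ be a finite symmetric filter. Let $a_k$ be the Fourier coefficients of $a=\omega(z)f$, and put $a_+=a_0/2+\sum_{k\geq1}a_kz^k$. If $h=a_+/\psi$ is square integrable, then $h=\sum_{k\geq0}h_kz^k$ with $h_0=a_0/(2\sigma_0)$, and
\begin{equation}\label{LZ}
(\omega*U)_t=\sum_{k\geq0}h_k\big(\varepsilon_{t+k}+\varepsilon'_{t-k}\big).
\end{equation}
Moreover, suppose that $|a|+|\lambda a'|\leq A(\lambda)$ on $(0,\pi]$, where $A(\mu)\leq CA(\lambda)$ for $\lambda/2\leq\mu\leq2\lambda$. Then, for $\lambda>0$,
\begin{equation}\label{conj}
|a_+|\leq C\Big(A(\lambda)+\frac1\lambda\Big|\int_0^{\lambda/2}a(\mu)d\mu\Big|+\frac1{\lambda^3}\int_0^\lambda\mu^2A(\mu)d\mu+\lambda\int_\lambda^\pi\frac{A(\mu)}{\mu^2}d\mu\Big).
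\end{equation}
\end{lemma}
\begin{proof}
Since $a\in L^r$ for some $r>1$, $a_+$ belongs to the Hardy space of order $r$. Its quotient by an outer function is in the Smirnov class, and so has no negative Fourier coefficient once it is square integrable. The transfer function from $\varepsilon$ to $\varepsilon'$ is $\psi/\bar\psi$. The right-hand side of \eqref{LZ} therefore has transfer function $\bar h+h\psi/\bar\psi=(\bar a_++a_+)/\bar\psi=\omega\psi$, which is that of the left-hand side.

Next, $2|a_+|\leq|a|+|\widetilde a|$, where the conjugate function is
$$\widetilde a(\lambda)=\frac1{2\pi}\,{\rm p.v.}\int_0^\pi a(\mu)\Big(\cot\frac{\lambda-\mu}2+\cot\frac{\lambda+\mu}2\Big)d\mu .$$
The kernel is $2\cot(\lambda/2)+O(\mu^2/\lambda^3)$ for $\mu<\lambda/2$, and $O(\lambda/\mu^2)$ for $\mu>2\lambda$. On the remaining range it is $O(1/|\lambda-\mu|)$ and its principal value integral is bounded. Subtracting $a(\lambda)$ from $a(\mu)$ there gives a contribution $O(A(\lambda))$.
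\end{proof}

Let $I_t$ be the closed interval with endpoints $X_{t-1}$ and $X_t$. For an interval $I$, we say that step $t$ {\em meets} $I$ if $I_t\cap I\neq\emptyset$. Let $M(I)$ be the number of steps $1\leq t\leq N$ meeting $I$, and $F(I)$ the number of points $X_0,\ldots,X_N$ in $I$. The next lemma says that $X$ nearly solves \eqref{kkt}.

\begin{lemma}\label{ruler}
With probability $1-O(N^{-10})$, every interval $I$ of length $|I|\leq2\log N$ satisfies
\begin{equation}\label{rul}
\Big|\sum_{t=1}^N|U_t|\,|I\cap I_t|-F(I)\Big|\leq\ell\,\big(1+F(I)+|I|^2M(I)\big)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Use Lemma \ref{fb} with $\omega=1$, so that $a=f$ and $a_0=1$. By \eqref{conj},
$$|h|^2\leq C(|\lambda|^{2-2d}+|\lambda|^{2d})\log^2(10/|\lambda|)\leq C|\lambda|^{\theta-2}$$
for some $\theta\in(1,2)$. Let $v_t=\sgn(U_t)|I\cap I_t|$ for $1\leq t\leq N$, and $v_t=0$ otherwise. These are the increments of $\varphi(X_t)$, where $\varphi'=\1_I$. By \eqref{LZ}, the difference in \eqref{rul} is within $1$ of $\Phi^++\Phi^-$, where
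\begin{align*}
\Phi^+&=\sum_s\varepsilon_s\sum_{k\geq1}h_kv_{s-k}+\frac12\sum_{t=1}^N\Big(\frac{\varepsilon_tv_t}{\sigma_0}-\1_I(X_t)\Big),\\
\Phi^-&=\sum_s\varepsilon'_s\sum_{k\geq1}h_kv_{s+k}+\frac12\sum_{t=1}^N\Big(\frac{\varepsilon'_tv_t}{\sigma_0}-\1_I(X_{t-1})\Big).
\end{align*}
Suppose first that $I-X_0$ is deterministic, so that $v$ is adapted to $\varepsilon$. In the first sum of $\Phi^+$ the coefficients of $\varepsilon_s$ are predictable. By \eqref{osc}, their squares sum to $\int|h-h_0|^2|v(z)|^2\leq C|I|^2M(I)$. The terms of the second sum are martingale differences, by Gaussian integration by parts in $\varepsilon_t$. As $\sum v_t^2\leq|I|^2M(I)$, Lemma \ref{mart} bounds $|\Phi^+|$ by the right-hand side of \eqref{rul}.

By a union bound, this holds for all $I$ such that $I-X_0$ has its endpoints in $N^{-13}\Z\cap[-N^2,N^2]$. Shrinking an arbitrary $I$ to this grid changes each $v_t$ by at most $2N^{-13}$, removes at most two sample points, and does not increase the bound. The Gaussian coefficients of the $v_t$ in $\Phi^+$ are all at most $\ell$ with overwhelming probability, so $\Phi^+$ changes by $O(1)$. The same argument in reversed time, with the grid anchored at $X_N$, bounds $\Phi^-$ for all $I$.
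\end{proof}

Cut $\R$ into {\em cells} $J=[j\eta,(j+1)\eta)$ with $\eta=1/(8\log N)$, and put $M_J=M(J)$. Sums over $J$ run over the {\em visited} cells, those with $M_J\geq1$. There are at most $\ell N^H$ of them, and $F(J)\leq2M_J$. Let $s_k=X_{(k)}-X_{(k-1)}$ be the length of gap $k$. We assign this gap to the cell containing $X_{(k)}$. A {\em run} is a nonempty set of consecutive gaps assigned to one cell.

\begin{lemma}\label{local}
With probability $1-O(N^{-10})$, every run ${\cal R}$ of every cell $J$ satisfies
\begin{equation}\label{loc}
\Big|\sum_{k\in{\cal R}}(\widehat s_k-s_k)\Big|\leq\ell\,\frac{\sqrt{|{\cal R}|}}{M_J}\leq\frac{\ell}{\sqrt{M_J}} .
\end{equation}
\end{lemma}
\begin{proof}
The argument is deterministic once \eqref{good} and \eqref{rul} hold. Call $J$ {\em rich} if $M_J$ exceeds a sufficiently large power of $\log N$, which may be increased at each use.

\medskip\noindent
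{\bf Step 1: a comparison vector.} By \eqref{rul}, $F(J)\leq M_J/8+\ell\sqrt{M_J}$. If $J$ is rich, at most $2F(J)\leq M_J/2$ steps have an endpoint in $J$. Hence
\begin{equation}\label{rich}
\mbox{if $J$ is rich, at least $M_J/2$ steps contain $J$ and cover all the gaps assigned to it.}
\end{equation}
Let $\kappa_t$ be the largest value of $M_J^{-1/2}$ over the cells met by step $t$. For any interval $I$,
\begin{equation}\label{kap}
\sum_{t\ {\rm meets}\ I}\kappa_t^2\leq\sum_{J:\,{\rm dist}(J,I)\leq\log N}\ \sum_{t\ {\rm meets}\ J}M_J^{-1}\leq\ell\,(1+|I|).
\end{equation}
Put $u_t=|U_t|+\kappa_t$ and $L=D^\top u$. For a gap $k$ assigned to $J$ we claim that
\begin{equation}\label{Lk}
0\leq L_k-\sum_tD_{tk}|U_t|\leq\ell\sqrt{M_J},\qquad L_k\geq M_J/\ell,\qquad|L_{k+1}-L_k|\leq\ell .
\end{equation}
The first bound follows from \eqref{kap} and Cauchy--Schwarz, because a step covering $k$ meets $J$. The second follows from \eqref{rich} if $J$ is rich, and otherwise from $L_k\geq M_J^{-1/2}$. The third holds because at most two steps have $X_{(k)}$ as an endpoint.

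\medskip\noindent
{\bf Step 2: $u$ is an approximate solution.} Let ${\cal R}$ be a run of $J$ and $I$ the open interval it spans. Then $|I|\leq2\log N$, $F(I)=|{\cal R}|-1$ and $M(I)\leq M_J$. By \eqref{rul} and \eqref{Lk},
$$\Big|\sum_{k\in{\cal R}}(s_kL_k-1)\Big|\leq\ell\big(\sqrt{|{\cal R}|}+|I|\sqrt{M_J}\big).$$
Since $\sum_{\cal R}s_kL_k\geq|I|M_J/\ell$, this gives $|I|\leq\ell|{\cal R}|/M_J$ for rich cells. The same inequality is trivial for the other cells. As $|{\cal R}|\leq2M_J$, the right-hand side above is at most $\ell\sqrt{|{\cal R}|}$. On the gaps of $J$, the maximum and the total variation of $1/L_k$ are at most $\ell/M_J$, by \eqref{Lk}. Summation by parts yields
\begin{equation}\label{sL}
\Big|\sum_{k\in{\cal R}}(s_k-1/L_k)\Big|\leq\ell\sqrt{|{\cal R}|}/M_J .
\end{equation}
The gaps covered by step $t$ form at most $\ell$ runs, in cells met by this step. Hence the residual $r=u-D(1/L)$ satisfies $|r_t|\leq\ell\kappa_t\leq\ell u_t$.

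\medskip\noindent
{\bf Step 3: local stability.} Let $\widehat u=D\widehat s$ and $\widehat L=D^\top\widehat u$, so that $\widehat s=1/\widehat L$ by \eqref{kkt}. Subtracting $u=D(1/L)+r$ from $\widehat u=D(1/\widehat L)$ gives
$$({\rm Id}+B)(\widehat u-u)=-r,\qquad B:=D\,{\rm diag}\big(1/(L_k\widehat L_k)\big)D^\top .$$
The matrix $B$ is positive semidefinite and has nonnegative entries. Also $Bu=\widehat u$ and $B\widehat u=u-r$, so $B(u+\widehat u)\leq\ell(u+\widehat u)$ coordinatewise. Schur's test gives $\|B\|\leq\ell$.

We localize by polynomial approximation, as in Demko {\it et al.} (1984). With $\Lambda=2+\|B\|$, truncate the series
$$({\rm Id}+B)^{-1}=\Lambda^{-1}\sum_{j\geq0}\big({\rm Id}-({\rm Id}+B)/\Lambda\big)^j$$
after $\lceil\Lambda\log N\rceil$ terms. The remainder has norm at most $1/N$ and the truncated sum has norm at most $1$. Since $B_{st}=0$ unless $I_s$ and $I_t$ intersect, the $(s,t)$ entry of the truncated sum vanishes when ${\rm dist}(I_s,I_t)>\ell$. By \eqref{kap},
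$$\sum_{t\ {\rm meets}\ J}(\widehat u_t-u_t)^2\leq2\sum_{t:\,{\rm dist}(I_t,J)\leq\ell}r_t^2+2|r|^2/N^2\leq\ell .$$
Thus $|\widehat L_k-L_k|\leq\ell\sqrt{M_J}$ for the gaps of $J$. If $J$ is rich, it follows that $|\widehat s_k-1/L_k|\leq\ell M_J^{-3/2}$, and \eqref{sL} gives \eqref{loc}. Otherwise $M_J\leq\ell$, and \eqref{loc} holds because $s_k\leq\log N$ and $\widehat s_k^{\,2}\leq\widehat s_k\widehat L_k=1$.
\end{proof}

\begin{lemma}\label{poor}
Assume $TG(d_N,\beta)$, where $d_N-1$ is bounded by a negative power of $N$. For every sufficiently small $c>0$, the number of visited cells with $M_J\leq N^{1/2-2c}$ is $\prec N^{1/2-c}$.
\end{lemma}
\begin{proof}
Let $\tau^2=f^*(0)$, and realize $U$ by passing a Gaussian white noise $\xi$ through the filter $\sqrt f$. For some $\gamma\in(0,1/8)$ and all $t\leq N$,
$$\E\Big(X_t-\tau\sum_{s=1}^t\xi_s\Big)^2=\int(\sqrt f-\tau)^2\,\frac{\sin^2(t\lambda/2)}{\sin^2(\lambda/2)}\leq CN^{1-4\gamma}.$$
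Put $x_N(r)=X_{\lceil Nr\rceil}/(\tau\sqrt N)$ for $0\leq r\leq1$. There is thus a Brownian motion $W$ such that $\E(x_N(r)-W_r)^2\leq CN^{-4\gamma}$ for all $r$, and $\sup|x_N-W|\leq N^{-\gamma}$ with overwhelming probability.

Let $\Lambda$ be the local time of $W$ at time $1$. Let $\Lambda_N$ be the occupation measure of $x_N$, convolved with the centered uniform density of width $\delta=\eta/(2\tau\sqrt N)$. At frequency $y$, the difference of their Fourier transforms has second moment at most $Cy^2N^{-4\gamma}$. Since $\Var(X_k)\geq k/C$ for $k\leq N$, each transform also has second moment at most $Cy^{-2}+CN^{-1}\min(1,(\delta y)^{-2})$. Splitting Parseval's integral at $|y|=N^\gamma$ gives $\E\|\Lambda_N-\Lambda\|_2^2\leq CN^{-\gamma}$.

After rescaling, the middle half of each cell counted in the lemma is an interval of length $\delta$ on which $\Lambda_N\leq2M_J/(N\delta)\leq N^{-c}$. It lies within $2N^{-\gamma}$ of the range of $W$. The total length of these intervals is therefore at most
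$$4N^{-\gamma}+{\rm Leb}\{x\in W[0,1]:\Lambda(x)\leq2N^{-c}\}+N^{2c}\|\Lambda_N-\Lambda\|_2^2 .$$
By L\'evy's identity $\Lambda(x)$ has the law of $(|W_1|-|x|)_+$, and $\P(x\in W[0,1])=\P(|W_1|\geq|x|)$. So the second term has mean $\int_\R\P(|x|\leq|W_1|\leq|x|+2N^{-c})dx\leq4N^{-c}$. The third has mean $O(N^{-c})$ if $c\leq\gamma/3$. Markov's inequality and division by $\delta$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rec}]
{\bf Upper bound.} On the event of Lemma \ref{local}, $|\widehat U_t-U_t|\leq\ell\kappa_t$, and $\sum\kappa_t^2\leq\ell N^H$ by \eqref{kap}. The complementary event contributes $O(1)$ to the expectation, since $|\widehat U|^2=N$.

\medskip\noindent
{\bf Lower bound.} Let $\Gamma$ be the covariance matrix of $U=(U_1,\ldots,U_N)$ and put $e=U-\widetilde U$. The variable $\chi=(U^\top\Gamma^{-1}U)^{1/2}$ is independent of $U/\chi$, which determines the ranks, and $\E|U/\chi|^2=1$. Hence $\E|e|^2\geq\Var\chi\geq c$. This settles the case $d\leq0.5$.

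For $d>0.5$ we use an argument of van Trees type. Take a smooth $\varphi$, equal to $1$ on $[0,1]$ and supported in $[-1,2]$. For $|j|\leq N^2$ let $\varphi_j=\varphi(\cdot-j)$, $n_j=F([j-1,j+2])$ and $v^j_t=\varphi_j(X_t)-\varphi_j(X_{t-1})$. As a vector field in the variable $U$, $v^j$ is tangent to every hyperplane $\{X_s=X_t\}$. Integration by parts on each cone of constant ranks therefore has no boundary term, and gives
\begin{equation}\label{ibp}
\E|v^j|^2+\E\langle e,\partial_{v^j}v^j\rangle=\E\big[\langle e,v^j\rangle\,\delta_j\big],\qquad\delta_j:=U^\top\Gamma^{-1}v^j-\sum_{t=1}^N\varphi_j'(X_t).
\end{equation}
Write $\Gamma^{-1}=T^\top T$ with $T$ lower triangular and $0<T_{tt}\leq1/\sigma_0$. The vector $\xi=TU$ is standard Gaussian, and
$$\delta_j=\sum_t\xi_t\sum_{s<t}T_{ts}v^j_s+\sum_t\big(\xi_tT_{tt}v^j_t-\varphi_j'(X_t)\big).$$
Both sums are martingales. By Cauchy--Schwarz and \eqref{osc} with $\theta=\min(2d,3/2)$,
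$$|Tv^j|^2=\sup_y\frac{\langle y,v^j\rangle^2}{y^\top\Gamma y}\leq\int\frac{|v^j(z)|^2}f\leq Cn_j .$$
Lemma \ref{mart} gives $\delta_j^2\leq\ell(1+n_j)$ with overwhelming probability. All moments of $\delta_j$ are polynomially bounded in $N$, and $\Var(X_k)\geq ck^{2H}$. Therefore
$$\E\sum_jn_j\delta_j^2\leq\ell\,\E\sum_jn_j^2+C\leq\ell\sum_{s,t}\P(|X_s-X_t|\leq3)\leq\ell N^{2-H}.$$
Now sum \eqref{ibp} over $j$. Steps with $|U_t|\geq3$ show that $\sum_j\E|v^j|^2\geq cN$. The $t$-th coordinates of $v^j$ and $\partial_{v^j}v^j$ are bounded, and vanish for all but a bounded number of $j$. Also $|v^j|^2\leq Cn_j$. By Cauchy--Schwarz, $cN\leq(\E|e|^2)^{1/2}(C\sqrt N+\ell N^{1-H/2})$, which is the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{transfer}]
Put $n=N/m$, $u=m|\lambda|$ and $g_t=\widehat X_t-X_t$. By \eqref{adm}, $\nu_b:=\E(b*X)_t^2\asymp m^{2d-1}$, and the spectral density of $b*X/\sqrt{\nu_b}$ is at most $Cm$. Hence
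\begin{equation}\label{varV}
\Var\big(V_b(X)/\nu_b\big)\leq C/n .
\end{equation}

\noindent
{\bf Step 1: expansion of the error.} Bisect each cell $O(\log N)$ times, until the pieces are shorter than $N^{-12}$. For a cell or piece $I$ containing sample points, let $g_I$ be the value of $g$ at the lowest of them. For such a piece, with parent $I^*$, put $\gamma_I=g_I-g_{I^*}$. For such a cell $J$, put $\gamma_J=g_J-g_{J^-}$, where $J^-$ is the preceding occupied cell. All other coefficients, including that of the lowest occupied cell, are zero. Up to an additive constant, which the filters remove,
\begin{equation}\label{exp}
g_t=\sum_J\gamma_J\phi^J_t+\sum_I\gamma_I\phi^I_t,\qquad\phi^J_t=\1_{X_t\geq\inf J},\qquad\phi^I_t=\1_I(X_t).
\end{equation}
By \eqref{rich}, $M_{J^-}\geq M_J/\ell$. Lemma \ref{local} gives $|\gamma_I|\leq\ell\sqrt{F(I^*)}/M_J$ for $I\subset J$. If ${\cal G}$ is any one generation of pieces of $J$, we thus have
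\begin{equation}\label{coef}
\gamma_J^2+\sum_{I\in{\cal G}}\gamma_I^2\leq\ell/M_J .
\end{equation}
We extend the sequences $\phi^J$ and $\phi^I$ from $\{0,\ldots,N\}$ to $\Z$. If $d\geq0.5$, we keep them constant on each side. If $d<0.5$, we subtract their expectations and extend them by zero. Then \eqref{exp} defines $g$ on $\Z$. For a sequence $\phi$ with increments $v$, define the seminorm
$$\|\phi\|_m^2:=m^{-2d}\int\min\big(u^{2+2(d\wedge0)},u^{-2}\big)\frac{|v(z)|^2}{|1-z|^2},$$
and let ${\cal A}:=\sum_J|\gamma_J|\,\|\phi^J\|_m+\sum_I|\gamma_I|\,\|\phi^I\|_m$. Then $\|g\|_m\leq{\cal A}$, and $\sum_t(b*g)_t^2\leq Cm\nu_b\|g\|_m^2$ by \eqref{adm}.

\medskip\noindent
{\bf Step 2: cancellation of the cross term.} Consider the quadratic form
$$Q(x)=\frac1m\sum_{t=pm}^N\Big(\frac{(b*x)_t^2}{\nu_b}-\frac{(b'*x)_t^2}{\nu_{b'}}\Big).$$
The difference $Q(\widehat X)-Q(X)$ is the sum of $Q(g)=O(\|g\|_m^2)$ and twice a term bilinear in $(X,g)$. Extending the sum in that term to $t\in\Z$ adds $O(m)$ summands at deterministic times. By Cauchy--Schwarz their total is $\prec\|g\|_m$. The extended sum equals
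$${\cal C}(g):=\sum_t(\omega*U)_t(g_t-g_{t-1}),\qquad\omega(z)=\frac1{m|1-z|^2}\Big(\frac{|b(z)|^2}{\nu_b}-\frac{|b'(z)|^2}{\nu_{b'}}\Big).$$
The function $a=\omega f$ has integral zero, by the definition of $\nu_b$ and $\nu_{b'}$. It satisfies $|a|+|\lambda a'|\leq C\min(u^{4-2d},u^{-4-2d})$. Using $\int_0^{\lambda/2}a(\mu)d\mu=-\int_{\lambda/2}^\pi a(\mu)d\mu$ when $u\geq1$, we obtain from \eqref{conj} that $|a_+|\leq C\min(u,u^{-3})$. So in Lemma \ref{fb} we have $h_0=0$ and $\int|h|^2|v(z)|^2\leq C\|\phi\|_m^2$, and
$${\cal C}(\phi)=\sum_s\varepsilon_s\sum_{k\geq1}h_kv_{s-k}+\sum_s\varepsilon'_s\sum_{k\geq1}h_kv_{s+k}.$$
We claim that, with probability $1-O(N^{-10})$, all the sequences $\phi$ in \eqref{exp} satisfy $|{\cal C}(\phi)|\leq\ell(\|\phi\|_m+N^{-5})$.

If $d<0.5$, the mean ergodic theorem shows that $X_t$ is measurable with respect to $(U_s)_{s\leq t}$ and also with respect to $(U_s)_{s>t}$. Both sums are then martingales. The claim follows from Lemma \ref{mart} and a union bound over the cells meeting $[-\log N,\log N]$ and their pieces. If $d\geq0.5$, the indicator of any interval agrees on the sample with that of an interval of the grid anchored at $X_0$ in Lemma \ref{ruler}. It also agrees with one of the grid anchored at $X_N$. We apply Lemma \ref{mart} and a union bound on the first grid for the first sum, and on the second grid for the second sum.

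By linearity, ${\cal C}(g)\prec{\cal A}+1$. Hence
\begin{equation}\label{Qdiff}
Q(\widehat X)-Q(X)\prec1+{\cal A}+\|g\|_m^2 .
\end{equation}

\noindent
{\bf Step 3: the case $d\geq0.5$.} Since $\min(u^2,1)\leq Cm^{-1}\sum_{k=1}^m\sin^2(k\lambda/2)$,
$$\|\phi\|_m^2\leq Cm^{-2d}\max_{1\leq k\leq m}\sum_t(\phi_{t+k}-\phi_t)^2 .$$
For $t\in\Z$, window $t$ consists of those steps $t+1,\ldots,t+m$ which lie in $\{1,\ldots,N\}$. Let $T_J$ be the number of windows containing a step which meets $J$. Each window meets at most $\ell m^H$ cells, so
\begin{equation}\label{TJ}
T_J\leq mM_J,\qquad\sum_JT_J\leq\ell Nm^H,\qquad S:=\sum_J\frac{T_J}{mM_J}\leq\ell N^H .
\end{equation}
By Lemma \ref{local}, for $k\leq m$, $|g_{t+k}-g_t|$ is at most $\ell\sum M_J^{-1/2}$, the sum being over the cells met by window $t$. Cauchy--Schwarz gives $\|g\|_m^2\leq\ell m^{-H}S$. Moreover,
$$\|\phi^J\|_m^2\leq Cm^{-2d}T_J,\qquad\sum_{I\in{\cal G}}\|\phi^I\|_m^2\leq Cm^{-2d}\big(M_J+m\1_J(X_0)+m\1_J(X_N)\big).$$
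With \eqref{coef} and Cauchy--Schwarz, these bounds give
\begin{equation}\label{A}
{\cal A}+\|g\|_m^2\leq\ell\big(m^{-H}\sqrt{SN^H}+n^Hm^{-1/2}+1\big)\leq\ell n^H .
\end{equation}
Suppose now that $d=1$ and $m\geq N^\epsilon$. Split the cells according to whether $M_J\leq N^{1/2-2c}$. For small $c\leq\epsilon/6$, Lemma \ref{poor} and \eqref{TJ} give
$$S\prec N^{1/2-c}+N^{1/2+2c}m^{-1/2}\leq2N^{1/2-c}.$$
Then \eqref{A} improves to ${\cal A}+\|g\|_m^2\prec N^{-c/2}\sqrt n$.

The constants in Lemmas \ref{fb}--\ref{local} and in Step 2 are locally uniform in $d$. Also $N^{d_N}\asymp N^d$ and $m^{d_N}\asymp m^d$. So the argument for $d\geq0.5$, with $X_0=0$ and the constant extension, applies unchanged to the sequences $d_N$ of the statement.

\medskip\noindent
{\bf Step 4: the case $d<0.5$.} Let $\rho_k$ be the autocorrelations of $X$. Splitting their Fourier integral at $1/k$ and integrating by parts gives $|\rho_k|\leq Ck^{2(d\vee0)-1}\log(k+1)$. Only the $O(\log^2N)$ cells meeting $[-\log N,\log N]$ need be considered. Put $p_J=\P(X_0\in J)$.

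For lags $k\geq\ell$ we have $|\rho_k|\leq\log^{-10}N$. On $J\times J$, the density of $(X_0,X_k)$ is then $1+O(\log^{-8}N)$ times the product of its margins. Thus $\Var F(J)\leq\ell Np_J+C(Np_J)^2\log^{-8}N$. We use Chebyshev's inequality when $Np_J$ exceeds a large power of $\log N$, and $M_J\geq1$ otherwise. This gives $\max_JNp_J/M_J\prec1$, the maximum being over visited cells.

Let $\phi$ be one of the centered sequences of Step 1. Mehler's formula gives $|\E\phi_s\phi_t|\leq|\rho_{s-t}|\Var\phi_0$. Comparing $\min(1,u^{-2})$ with a Poisson kernel, we get
$$\E\|\phi\|_m^2\leq Cm^{-2d-1}N\,\Var\phi_0\sum_ke^{-|k|/m}|\rho_k|\leq\ell N\,\Var\phi_0 .$$
Now $\Var\phi^J_0\leq\ell p_J$ by the Gaussian tail bound, and $\sum_{I\in{\cal G}}\Var\phi^I_0\leq p_J$. There are at most $\ell$ pairs $(J,{\cal G})$. By Markov's inequality, $\|\phi^J\|_m^2+\sum_{\cal G}\|\phi^I\|_m^2\prec Np_J\prec M_J$ for all of them simultaneously. By \eqref{coef}, $\|g\|_m\leq{\cal A}\prec1$.

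\medskip\noindent
{\bf Step 5: the ratio.} Let $x=V_b(X)/\nu_b$ and $\widehat x=V_b(\widehat X)/\nu_b$, and define $x'$ and $\widehat x'$ from $b'$. By \eqref{varV}, $x-1$ and $x'-1$ are $\prec n^{-1/2}$. Also $|\sqrt{\widehat x'}-\sqrt{x'}|\leq C\|g\|_m/\sqrt n\prec n^{(H-1)/2}$. By \eqref{Qdiff},
$$\frac{\widehat x}{\widehat x'}-\frac x{x'}=\frac{(\widehat x-\widehat x')-(x-x')}{\widehat x'}+(x-x')\Big(\frac1{\widehat x'}-\frac1{x'}\Big)\prec\frac{1+{\cal A}+\|g\|_m^2}n .$$
Steps 3 and 4 complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
{\bf Step 1: the estimator computed from $X$.} We have
\begin{equation}\label{num}
\nu_{b_m}=2^{10}\int\frac{\sin^{10}(m\lambda/2)}{(m\lambda)^6}\,|\lambda|^{-2d}f^*(\lambda)\Big(\frac{\lambda/2}{\sin(\lambda/2)}\Big)^8=C_d\,f^*(0)\,m^{2d-1}\big(1+O(m^{-\beta})\big).
\end{equation}
So $\bar d(m):=\frac12+\frac12\log_2(\nu_{b_{2m}}/\nu_{b_m})=d+O(m^{-\beta})$. By \eqref{varV},
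$$d_N(m;X)-\bar d(m)=\frac1{2\log2}\Big(\frac{V_{b_{2m}}(X)}{\nu_{b_{2m}}}-\frac{V_{b_m}(X)}{\nu_{b_m}}\Big)+O_P(m/N).$$
The main term is a centered Gaussian quadratic form whose eigenvalues are $O(m/N)$. The auto- and cross-correlations of the two filtered series are $O(\min(1,m/|k|))$ at lag $k$, by integration by parts. In the variable $u=m\lambda$, their normalized spectral densities divided by $2\pi m$ converge in $L^2(\R)$ to $2w_d(2u)$ and $w_d(u)$. Parseval's identity then shows that $N/m$ times the variance tends to $\sigma^2(d)$. Since the eigenvalues are negligible compared with the standard deviation,
\begin{equation}\label{latent}
\sqrt{N/m}\,\big(d_N(m;X)-\bar d(m)\big)\stackrel{\cal L}{\longrightarrow}{\cal N}(0,\sigma^2(d)).
\end{equation}
It remains to prove \eqref{oracle}. By Theorem \ref{transfer}, $d_N(m;\widehat X)-d\prec N^{-c}$. With probability $1-O(\log^{-2}N)$, the signs are therefore used if and only if $d>1$. For $d\leq1$, \eqref{oracle} follows from Theorem \ref{transfer}.

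\medskip\noindent
{\bf Step 2: a cumulant bound for $1<d<1.25$.} Here $1/2<H<3/4$ and $\inf f>0$. The autocorrelations $\rho_k$ of $U$ are $O(|k|^{2H-2})$. They are square summable, and the sum of $|\rho_k|$ over any $O(m)$ consecutive lags is $O(m^{2H-1})$. Put $\zeta_t=\sqrt{\pi/2}\,\sgn(U_t)$. For $1\leq i\leq4$, let $Z_i$ be either $\zeta_{t_i}$ or $U_{t_i}$, and write $r_{ij}=|\rho_{t_i-t_j}|$. We claim that
\begin{equation}\label{cum}
|{\rm cum}(Z_1,Z_2,Z_3,Z_4)|\leq C\sum_{\{i,j,k,l\}=\{1,2,3,4\}}\big(r_{ij}r_{ik}r_{il}+r_{ij}r_{jk}^2r_{kl}\big).
\end{equation}
Fix $r_0$ small compared with $\inf f$, and form clusters by joining $i$ and $j$ when $r_{ij}>r_0$. Covariance matrices of distinct $U_t$ have eigenvalues at least $\inf f$. As a function of the correlations between different clusters, the cumulant is therefore holomorphic and bounded on the polydisc of radius $2r_0$.

View each monomial of its Taylor series as a multigraph. It connects all the clusters, because cumulants vanish under independence. Its degree at a cluster has the parity of the size of the cluster, as one sees by changing the signs of the variables in that cluster. Summing geometric series, we bound the cumulant by finitely many such monomials, with exponents at most $2$. At the cost of a constant, we add to each of them a spanning tree of every cluster, made of edges with $r_{ij}>r_0$. We give these edges multiplicities $1$ or $2$ so that all four degrees become odd. A connected multigraph on four vertices with odd degrees contains either a star or a three-edge path with a doubled middle edge. This proves \eqref{cum}.

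\medskip\noindent
{\bf Step 3: conclusion for $1<d<1.25$.} We have $\E\widehat\tau_{jk}=\tau_{jk}:=\arcsin\rho_{j-k}$. Each term of \eqref{cum} has at least two factors linking $\{1,2\}$ to $\{3,4\}$, so $\Var\widehat\tau_{jk}\leq C/N$. Let $V^\zeta=\sum q_jq_k\widehat\tau_{jk}$ and $\Psi(x)=x-\sin x$. Then
$$\check V_b-V_b(X)=\big(V^\zeta-V_b(X)\big)-\E\big(V^\zeta-V_b(X)\big)-\sum_{j,k}q_jq_k\big(\Psi(\widehat\tau_{jk})-\Psi(\tau_{jk})\big).$$
Since $|q_j|\leq C$, $|\Psi'(x)|\leq x^2$ and $|\Psi''|\leq1$, the last sum has $L^1$ norm $O(mN^{-1/2}+m^2/N)$.

Next, $V^\zeta-V_b(X)=\sum_{s,t}A_{st}(\zeta_s-U_s)(\zeta_t+U_t)$, with $|A_{st}|\leq C(m/N)\1_{|s-t|\leq pm}$. The covariances of $\zeta_s-U_s$ with $\zeta_t\pm U_t$ are $O(|\rho_{s-t}|^3)$. The variance is thus at most $C(m/N)^2$ times the sum, over $|t_1-t_2|\leq pm$ and $|t_3-t_4|\leq pm$, of $r_{13}^3r_{24}$ and of the terms of \eqref{cum}. Each of these sums is $O(Nm^{2H})$:
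\begin{itemize}
\item For $r_{13}^3r_{24}$, sum successively over $t_4$, $t_2$, $t_3$ and $t_1$.
\item For $r_{12}r_{13}r_{14}$ and $r_{12}^2r_{13}r_{24}$, first sum over $t_3$ with $t_4-t_3$ fixed, using Cauchy--Schwarz.
\item For a path with middle factor $r_{23}^2$, first sum over $t_1$ and $t_4$.
\end{itemize}
The other terms follow by symmetry. As $\nu_b\asymp m^{2H}$, we obtain $\sqrt{N/m}\;\E|\check V_b-V_b(X)|/\nu_b\leq Cm^{1/2-H}$, and \eqref{oracle} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adapt}]
The set ${\cal M}$ has $O(\log N)$ elements. By \eqref{oracle}, \eqref{varV} and Chebyshev's inequality, with probability tending to $1$,
$$|\widetilde d_N(m)-\bar d(m)|\leq\tfrac14\sqrt{m/N}\,\log N\qquad\mbox{for all }m\in{\cal M}.$$
Let $m^*$ be the first power of $2$ above $N^{1/(1+2\beta)}$. For $m\geq m^*$ the bias $\bar d(m)-d$ is $O(\sqrt{m/N})$. Hence $\widehat m\leq m^*$ and $|\widetilde d_N(\widehat m)-d|\leq\frac32\sqrt{m^*/N}\log N$, which is the first claim.

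Under the second-order condition, dominated convergence in \eqref{num} shows that $m^\beta(\bar d(m)-d)$ has a nonzero limit. The term $c_0/3$ comes from the last factor of the integrand. So the comparison with $m'=2m$ excludes every $m\leq m^*/\log^3N$. Let $m^\circ$ be defined like $\widetilde m$, from $m^*$ instead of $\widehat m$. Then $\P(\widetilde m\neq m^\circ)\leq C(\log\log N)/\Delta+o(1)\to0$. The scale $m^\circ$ is independent of the data, and $2^\Delta\leq m^\circ/m^*\leq4^\Delta$. We conclude by applying \eqref{CLT} conditionally on $\upsilon$.
\end{proof}

\begin{proof}[Proof of Properties \ref{P1} and \ref{P2}]
The proofs of \eqref{num} and \eqref{latent} are uniform in $f^*$ and locally uniform in $d$. Along $d_N=d_0+\delta\sqrt{m/N}$, the last statement of Theorem \ref{transfer} applies. It shows that, with probability tending to $1$, the signs are not used, and that $d_N(m;\widehat X)-d_N(m;X)=o_P(\sqrt{m/N})$. This gives the limit law in Property \ref{P1}. Fixed alternatives are covered by Theorem \ref{clt}.

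For $d=1$, Lemmas \ref{local} and \ref{poor} give $\max_t|\widehat X_t-(X_t-X_0)|\prec\sum_JM_J^{-1/2}\prec N^{1/2-c}+N^{1/4+c}$. In the autoregressive model, the log-likelihood ratio is
$$-\frac\vartheta{2N}\Big(X_N^2-\sum_{t=1}^NU_t^2\Big)-\frac{\vartheta^2}{2N^2}\sum_{t=1}^NX_{t-1}^2 .$$
Since $\sum\widehat U_t^2=N$, replacing $X$ by $\widehat X$ changes it by $o_P(1)$ under the null. Its limit law is continuous, so the two tests agree with probability tending to $1$ under the null. By contiguity, they also agree under the alternative.
\end{proof}

\end{document}
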